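# Fairness constraints can replace expansion in exact inference for structured prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of $n$ binary labels from one noisy observation of each edge of a graph, when the labeling satisfies statistical parity with respect to $k$ known attributes. Bello and Honorio (2020) bounded the error probability of a semidefinite relaxation of this problem. Their bound is vacuous on large graphs of bounded degree, whatever the attributes. We prove a stronger bound for the same relaxation, valid for every connected graph and every set of attributes. With $k=\varepsilon n$ Gaussian attributes, it gives exact recovery at constant noise on every connected graph of bounded degree.

We then determine how many Gaussian attributes the relaxation needs. On large $D$-dimensional grids with edge noise $p$, the number is $\Theta(np^{1/4})$ for $D=1$, $\Theta(np\log(1/p))$ for $D=2$, and $\Theta(np^{D/2})$ for $D\ge3$. On strong expanders of growing degree $d$, there is a sharp threshold at $\frac d2\log\frac1{4p(1-p)}=\log\frac nk$.

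## 1 Introduction

In structured prediction, many labels are predicted jointly, often by maximizing a sum of scores attached to the nodes and edges of a graph. This problem is NP-hard, so one asks when it can be solved on typical inputs. Globerson et al. [13] proposed a model for this question in which each edge and each node is observed once through a noisy channel.

Without side constraints, exact recovery by semidefinite programming (SDP) was analyzed in [1, 5], and the sharp threshold on Erdős–Rényi graphs was obtained in [3, 15]. Later work treats the degree-4 sum-of-squares relaxation [7], information-theoretic limits [17], nonconvex formulations [20], and approximate recovery by spectral methods [25]. At constant noise, exact recovery in this setting requires degrees of order $\log n$.

Bello and Honorio [6] added the assumption that the true labeling is fair, meaning that it is orthogonal to $k$ attribute vectors, and imposed these constraints in the SDP. To our knowledge, theirs remains the best analysis of what the constraints contribute. It shows that they raise the second eigenvalue of an expected dual certificate. That eigenvalue is at most twice the maximum degree, so the resulting guarantee still requires logarithmic degrees. Their evidence for recovery on grids is experimental.

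**Contributions.** Our starting point is that the constraints act twice. They restrict the range of the error matrix, which is what an eigenvalue argument uses. They also restrict its diagonal, and this forces the error to spread over many nodes. We obtain three results.

1. For every graph and every set of attributes, Theorem 1 improves the bound of [6]. It replaces $\log n$ in the recovery condition by a term of order $\log(|E|/\omega)$, where $\omega$ measures the forced spread. Corollary 1 deduces exact recovery at constant noise on all connected graphs of bounded degree.
2. For Gaussian attributes, Theorems 2 and 3 give matching upper and lower bounds on $k$ in terms of the whole Laplacian spectrum. They determine the required $k$ up to constant factors on grids of every dimension (Theorem 4).
3. On expanders, Theorem 5 gives the threshold with its sharp constant.

## 2 Notation and problem formulation

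We write $x\circ x'$ for the entrywise product, $x^2=x\circ x$, and $\|x\|$ for the Euclidean norm. Eigenvalues are listed in increasing order, and $P=I-\mathbf 1\mathbf 1^\top/n$. The letters $c,C$ denote positive constants that may change between occurrences.

Let $G=(V,E)$ be a connected graph with $n$ nodes and maximum degree $d$. Orient its edges arbitrarily and put $b_e=\mathbf e_i-\mathbf e_j$ for $e=(i,j)$. Let $\nabla$ be the matrix with rows $b_e^\top$, so that $L=\nabla^\top\nabla$ is the Laplacian.

**Statistical parity.** The attributes $a_1,\dots,a_k\in\mathbb R^n$ are the columns of a matrix $A$. As in [6], the true labeling $y^*\in\{\pm1\}^n$ is *fair*: $A^\top y^*=0$. We call the attributes *Gaussian* if they are independent standard Gaussian vectors in the hyperplane orthogonal to $y^*$. This formalizes the random attributes used in the experiments of [6].

**Problem definition.** Fix $p\in(0,1/2)$ and let $\eta=1-2p$. A random set $F\subseteq E$ of *flipped* edges contains each edge with probability $p$, independently of the other edges and of $A$. We observe the symmetric matrix $X$ with $X_{ij}=-y_i^*y_j^*$ on $F$, with $X_{ij}=y_i^*y_j^*$ on $E\setminus F$, and with zeros elsewhere. The task is to find $\pm y^*$ from $G$, $A$ and $X$.

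The model also provides node labels, independently flipped with probability $q<1/2$. A majority vote with them fixes the global sign, except with probability $e^{-(1-2q)^2n/2}$. We do not use them further.

## 3 The effect of many parity constraints on exact recovery of labels

The relaxation of [6] is
$$
\max_Y\ \langle X,Y\rangle\quad\text{subject to}\quad Y_{ii}=1\ \ (i\le n),\qquad a_j^\top Ya_j=0\ \ (j\le k),\qquad Y\succeq0. \tag{1}
$$
We call it *exact* if $Y^*=y^*y^{*\top}$ is its unique optimizer.

After conjugating $X$ and $Y$ by $\operatorname{diag}(y^*)$ and replacing $a_j$ by $y^*\circ a_j$, we may assume that **$y^*=\mathbf 1$**. We do so from now on. Define
$$
K=\{x\perp\mathbf 1:A^\top x=0\},\qquad M=L-2\sum_{e\in F}b_eb_e^\top .
$$
For a feasible $Y$, define
$$
Z=PYP,\qquad s=\operatorname{diag}(Z)\ge0,\qquad z_e=b_e^\top Zb_e=2(1-Y_{ij})\ge0 .
$$

**Lemma 1.** *Every feasible $Y\ne Y^*$ satisfies the following.*

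1. *$Z\neq0$, the range of $Z$ lies in $K$, and $A^\top s=0$.*
2. *$\|z\|_1=\langle L,Z\rangle$ and $\|z\|^2\le8d\|s\|^2$.*
3. *$\langle X,Y^*-Y\rangle=\langle M,Z\rangle=\|z\|_1-2\sum_{e\in F}z_e$.*

*Proof.* If $Z=0$ then $YP=0$, so $Y$ is a multiple of $\mathbf 1\mathbf 1^\top$ and equals $Y^*$. Since $Y\succeq0$, the constraints give $YA=0$. As $PA=A$, also $ZA=0$. Moreover,
$$
s=\mathbf 1-\tfrac2nY\mathbf 1+\tfrac{\mathbf 1^\top Y\mathbf 1}{n^2}\mathbf 1,
$$
and $A^\top$ annihilates each term. Item 2 follows from the definition of $L$ and from $z_e\le2(s_i+s_j)$. All three expressions in item 3 equal $\sum_eX_ez_e$. ∎

If $K=\{0\}$, then $Y^*$ is the only feasible point. We assume $K\neq\{0\}$ in the next definition and in Theorem 1.

**Definition 1.** The *constrained connectivity* $\lambda$, the *constrained resistance* $R$ and the *spread* $\omega$ are
$$
\lambda=\min_{x\in K\setminus0}\frac{x^\top Lx}{\|x\|^2},\qquad
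R=\max_{e\in E}\max_{x\in K\setminus0}\frac{(b_e^\top x)^2}{x^\top Lx},\qquad
\omega=\inf_{Y\ne Y^*\text{ feasible}}\frac{\|z\|_1^2}{\|z\|^2}.
$$

None of these depends on the noise. We have $R\le\min(2/\lambda,R_G)$, where $R_G$ is the largest effective resistance of an edge of $G$. For $Y=yy^\top$, the ratio defining $\omega$ is the size of the cut given by $y$. Thus $\omega$ is a semidefinite analogue of the minimum pseudo-weight in coding theory [24].

**Remark 1.** Let $h\ge1$ be the infimum of $\|x\|_1^2/\|x\|^2$ over nonzero $x\in\ker A^\top$. Lemma 1 and $\langle L,Z\rangle\ge\lambda\|s\|_1$ give
$$
\omega\ge\frac{\lambda^2h}{8d}. \tag{2}
$$
With $N=AA^\top$, expanding $x^\top Nx=0$ gives $h\ge\min_iN_{ii}/\max_{i\ne j}|N_{ij}|$. This bound can be computed from the attributes alone.

We need one auxiliary result. Its proof uses the barrier method of [4], with the power potential and the rank-one estimate of [2, 18]. Let $\xi\in\{0,1\}^E$ be the indicator of $F$.

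**Lemma 2.** *Let $(\alpha_e)_{e\in E}$ be fixed vectors with $\sum_e\alpha_e\alpha_e^\top=I$ and $\|\alpha_e\|^2\le R$. There is a random set $S\subseteq E$ such that*
$$
\sum_{e\in F\setminus S}\alpha_e\alpha_e^\top\preceq\Big(\frac12-\frac\eta4\Big)I
\qquad\text{and}\qquad
\mathbb E|S\cap F|\le2p|E|\,e^{-\eta^2/(700R)} .
$$

*Proof.* Let $\tau=\eta^2/(128\mathrm eR)$, where $\mathrm e$ is Euler's number. It suffices to obtain $\mathbb E|S\cap F|\le2p|E|e^{-\tau/2}$. If $\tau<1$, take $S=E$.

Suppose $\tau\ge1$. Start from $B=(\eta/8)I$ and visit the edges in a uniformly random order. Call an edge *heavy* for the current $B$ if $\ell_e=\alpha_e^\top B^{-1}\alpha_e>\eta/(16\tau)$. If the visited edge is heavy, put it in $S$. Otherwise replace $B$ by
$$
B'=B-x\,\alpha_e\alpha_e^\top,\qquad x=\xi_e-p-\eta/8 .
$$
Since $|x|\ell_e<1$, the matrix stays positive definite. At the end this gives the first claim, because $p+\eta/8+\eta/8=1/2-\eta/4$.

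Next we show that $\operatorname{Tr}B^{-\tau}$ is a supermartingale. Consider an update with $\alpha_e\neq0$, and let $T=(I-xB^{-1/2}\alpha_e\alpha_e^\top B^{-1/2})^{-1}$. Then $B'^{-1}=B^{-1/2}TB^{-1/2}$, and the Lieb–Thirring trace inequality gives
$$
\operatorname{Tr}B'^{-\tau}\le\operatorname{Tr}(B^{-\tau}T^\tau)=\operatorname{Tr}B^{-\tau}+\frac{(1-x\ell_e)^{-\tau}-1}{\ell_e}\,\alpha_e^\top B^{-\tau-1}\alpha_e .
$$
By Taylor's theorem, $(1-t)^{-\tau}\le1+\tau t+2\tau^2t^2$ when $\tau|t|\le1/16$. Hence
$$
\mathbb E_{\xi_e}(1-x\ell_e)^{-\tau}\le1-\tau\ell_e\eta/8+2\tau^2\ell_e^2\le1 .
$$
The dimension equals $\sum_e\|\alpha_e\|^2\le R|E|$. Therefore $\mathbb E\operatorname{Tr}B^{-\tau}\le R|E|(8/\eta)^\tau$ at every step.

By Jensen's inequality, a heavy edge has $\alpha_e^\top B^{-\tau}\alpha_e\ge R^{1-\tau}\ell_e^\tau\ge R(\eta/(16\tau R))^\tau$. The left side sums to $\operatorname{Tr}B^{-\tau}$ over all edges. So at every step the expected number of heavy edges is at most $|E|(128\tau R/\eta^2)^\tau=|E|e^{-\tau}$.

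When $j$ edges remain, the next edge is uniform among them. Consequently
$$
\mathbb E|S|\le\sum_{j=1}^{|E|}\min\Big(1,\frac{|E|e^{-\tau}}j\Big)\le(1+\tau)|E|e^{-\tau}\le2|E|e^{-\tau/2}.
$$
Membership of $e$ in $S$ is decided before $\xi_e$ is read, so $\mathbb E|S\cap F|=p\,\mathbb E|S|$. ∎

**Theorem 1.** *Let $G$ be any connected graph, and let $A$ be any fixed attributes with $A^\top y^*=0$.*

**(a)** *Relaxation (1) is exact with probability at least $1-n\,(4p(1-p))^{1/(2R)}$.*

**(b)** *It is exact with probability at least $1-\exp(-\eta^2\omega/128)$, provided that*
$$
\eta^2\omega\ge128\,p\,|E|\,\exp\Big(-\frac{\eta^2}{700R}\Big).
$$

Part (a) is a routine matrix Chernoff estimate, included so that the theorem covers every case covered by [6]. The new content is part (b).

*Proof.* Let $P_K$ be the projection onto $K$, and let $L_K$ be the compression of $L$ to $K$. The vectors $\alpha_e=L_K^{-1/2}P_Kb_e$ satisfy the hypotheses of Lemma 2 in $K$. For a feasible $Y\neq Y^*$, let $Z'=L_K^{1/2}ZL_K^{1/2}\succeq0$. Then $z_e=\alpha_e^\top Z'\alpha_e$ and $\operatorname{Tr}Z'=\|z\|_1$. By Lemma 1, the relaxation is exact whenever
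$$
f(\xi):=\sup_{Y\ne Y^*\text{ feasible}}\frac{\langle\xi,z\rangle}{\|z\|_1}<\frac12 .
$$

(a) We have $f(\xi)\le\lambda_{\max}(\sum_e\xi_e\alpha_e\alpha_e^\top)$. For $t>0$, the matrix Laplace transform bound [22, Theorem 3.6] gives
$$
\mathbb P(f\ge\tfrac12)\le e^{-t/2}\operatorname{Tr}\exp\Big(\sum_e\log\mathbb Ee^{t\xi_e\alpha_e\alpha_e^\top}\Big).
$$
The function $x\mapsto\log(1-p+pe^{tx})$ is convex and vanishes at $0$. So the $e$-th summand is at most $R^{-1}\log(1-p+pe^{tR})\,\alpha_e\alpha_e^\top$. The choice $e^{tR}=(1-p)/p$ proves (a).

(b) Let $S$ be the set from Lemma 2. Applying Cauchy–Schwarz on $S\cap F$,
$$
\langle\xi,z\rangle\le\Big(\frac12-\frac\eta4\Big)\|z\|_1+|S\cap F|^{1/2}\|z\| .
$$
Thus $\mathbb Ef\le1/2-\eta/4+(\mathbb E|S\cap F|/\omega)^{1/2}\le1/2-\eta/8$. The function $f$ is convex and $\omega^{-1/2}$-Lipschitz. For such a function of independent $[0,1]$-valued variables, $\mathbb P(f\ge\mathbb Ef+t)\le e^{-\omega t^2/2}$ [8, Theorem 6.10]. Take $t=\eta/8$. ∎

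### 3.1 Gaussian attributes on arbitrary graphs

From now on the attributes are Gaussian, unless stated otherwise. Thus $A=P\tilde A$, where $\tilde A$ has independent $N(0,1)$ entries.

For a standard Gaussian vector $g\in\mathbb R^n$, let $w(T)=\mathbb E\sup_{x\in T}|\langle g,x\rangle|$. Jensen's inequality gives $w(PT)\le w(T)$. If $Q\succ0$, Cauchy–Schwarz shows that the ellipsoid $\{x:x^\top Qx\le1\}$ has $w^2\le\operatorname{Tr}Q^{-1}$.

As in the theory of convex recovery [9], we use two standard facts about a fixed set $T$; see [14, 23].

- **(G1)** If $T$ consists of unit vectors orthogonal to $\mathbf 1$ and $k\ge Cw(T)^2$, then $T\cap K=\emptyset$ with probability at least $1-Ce^{-ck}$.
- **(G2)** If $T$ lies in the unit ball, then $\sup_{x\in T}\|A^\top x\|\le\sqrt k+w(T)+t$ with probability at least $1-e^{-t^2/2}$.

For $\mu>0$, put
$$
H=(L+\mu I)^{-1},\qquad\theta(\mu)=\frac{\operatorname{Tr}H}n,\qquad\kappa(\mu)=\mu n\theta(\mu)=\sum_{i=1}^n\frac\mu{\mu+\lambda_i(L)} .
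$$
The quantity $\kappa$ is the effective dimension familiar from kernel regression.

**Corollary 1.** *There are absolute constants $c,C$ with the following property. Let $G$ be any connected graph and let $k=\varepsilon n\le n$. If*
$$
\varepsilon^6\ge C\,p\,d^2\eta^{-2}\exp\big(-\eta^2/(700R_G)\big),
$$
*then (1) is exact with probability at least $1-C\exp(-c\,\eta^2\varepsilon^6n/d)$.*

*Proof.* We may assume that $k$ exceeds a large constant. We bound $\lambda$ and $h$ from below.

Let $\mu=j^{-2}$ for an integer $j\le n$. We have $1/H_{ii}=\min\{x^\top(L+\mu I)x:x_i=1\}$. Take a connected set of $j$ nodes containing $i$. If $x\ge1/2$ on this set, then $\mu\|x\|^2\ge1/(4j)$. Otherwise $x$ drops by $1/2$ along a path of length less than $j$, and $x^\top Lx\ge1/(4j)$. Hence $H_{ii}\le4j$ and $\kappa(\mu)\le4n/j$.

Unit vectors with $x^\top Lx\le\mu$ lie in the ellipsoid $x^\top(L+\mu I)x\le2\mu$, so their squared width is at most $2\kappa(\mu)$. Taking $j=\lceil C/\varepsilon\rceil$ in (G1) gives $\lambda\ge c\varepsilon^2$.

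For $h$ we repeat the usual proof of the Garnaev–Gluskin bound [12]. For $1\le j\le n$, unit vectors with $\|x\|_1\le\sqrt j$ have squared width at most $Cj\log(\mathrm en/j)$ [21]. If $K$ avoids them, every $x\in\ker A^\top$ satisfies
$$
\|x\|\le\|Px\|+\|x\|_1/\sqrt n\le3\|x\|_1/\sqrt j .
$$
By (G1) and the trivial bound $h\ge1$, with probability at least $1-Ce^{-ck}$,
$$
h\ge ck/\log(\mathrm en/k). \tag{3}
$$
Since $\log(\mathrm e/\varepsilon)\le1/\varepsilon$, inequality (2) gives $\omega\ge c\varepsilon^6n/d$. Apply Theorem 1(b) with $|E|\le nd/2$ and $R\le R_G$. ∎

### 3.2 Matching bounds on homogeneous graphs

**Definition 2.** The graph is *$\Gamma$-homogeneous at scale $\mu$* if $\theta/\Gamma\le H_{ii}\le\Gamma\theta$ for every node $i$, and $\|Hb_e\|^2\le\Gamma\theta$ for every edge $e$.

Every vertex-transitive graph is $2$-homogeneous at all scales. Indeed, $H_{ii}=\theta$ and $\sum_e\|Hb_e\|^2=\operatorname{Tr}(HLH)\le n\theta$, so the edges at any one node contribute at most $2\theta$ to this sum.

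In this subsection, $G$ is $\Gamma$-homogeneous at scale $\mu$, and constants depend only on $\Gamma$ and $d$. For planar grids we will need to remove some directions from the Laplacian. Fix $r\ge0$ unit vectors $J_1,\dots,J_r\in\mathbb R^E$ with disjoint supports and $\|J_j\|_{4/3}\le\Gamma$. Put
$$
\Pi=\sum_jJ_jJ_j^\top,\qquad\tilde L=\nabla^\top(I-\Pi)\nabla .
$$
When $r=0$, we have $\tilde L=L$.

**Lemma 3.** *The set*
$$
\mathcal S=\{\operatorname{diag}(Z):Z\succeq0,\ \|\operatorname{diag}(Z)\|\le1,\ \langle\tilde L,Z\rangle\le\mu\sqrt n\}
$$
*satisfies $w(\mathcal S)^2\le C(\kappa+r\theta)$.*

*Proof.* Let $s=\operatorname{diag}(Z)\in\mathcal S$, and write $Z=UU^\top$, where $U$ has rows $U_i$. Let $u=Hg$, so that $g=\mu u+Lu$. Let $Q$ be the matrix whose row $e=(i,j)$ is $(\nabla u)_e(U_i+U_j)$. Since $s_i-s_j=\langle U_i-U_j,U_i+U_j\rangle$,
$$
\langle g,s\rangle=\mu\langle u,s\rangle+\langle(I-\Pi)\nabla U,Q\rangle+\sum_j\langle J_j^\top\nabla U,\,J_j^\top Q\rangle .
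$$
Put $t_e=\|U_i\|+\|U_j\|$. Then $\|t\|_4^4\le8d$. By homogeneity, $\mathbb E(\nabla u)_e^2\le\Gamma\theta$. We bound the absolute values of the three terms, uniformly over $\mathcal S$.

The first is at most $\mu\|u\|$, whose mean is at most $(\mu^2\operatorname{Tr}H^2)^{1/2}\le\sqrt\kappa$.

The second is at most $\langle\tilde L,Z\rangle^{1/2}\|\nabla u\|_4\|t\|_4\le C(\mu\sqrt n)^{1/2}\|\nabla u\|_4$. Since $\mathbb E\|\nabla u\|_4\le Cn^{1/4}\theta^{1/2}$, the mean of this bound is at most $C\sqrt\kappa$.

For the third, let $t^{(j)}$ be the restriction of $t$ to the support of $J_j$. Hölder's inequality, followed by Cauchy–Schwarz and disjointness of the supports, bounds it by
$$
\sum_j\|J_j\|_{4/3}\,\|J_j\circ\nabla u\|_{4/3}\,\|t^{(j)}\|_4^2\le\Gamma\,\|t\|_4^2\Big(\sum_j\|J_j\circ\nabla u\|_{4/3}^2\Big)^{1/2}.
$$
Minkowski's inequality gives $\mathbb E\|J_j\circ\nabla u\|_{4/3}^2\le\Gamma\theta\|J_j\|_{4/3}^2$. So the mean is at most $C\sqrt{r\theta}$. ∎

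**Theorem 2.** *If $k\ge C(\kappa+r+r\theta)$, then with probability at least $1-Ce^{-ck}$, every feasible $Y\ne Y^*$ satisfies*
$$
\langle\tilde L,Z\rangle>\mu\sqrt n\,\|s\| .
$$

*Proof.* We have $0\preceq\tilde L\preceq L$, and $L-\tilde L$ has rank at most $r$. By interlacing, $\mu\operatorname{Tr}(\tilde L+\mu I)^{-1}\le\kappa+r$. Unit vectors with $x^\top\tilde Lx\le2\mu$ therefore have squared width at most $3(\kappa+r)$. By (G1), we may assume that $x^\top\tilde Lx\ge2\mu\|x\|^2$ on $K$.

Suppose that the conclusion fails for some $Y$, and rescale $Z$ so that $\|s\|=1$. Then $s\in\mathcal S$. The range of $Z$ lies in $K$, so
$$
2\mu\|s\|_1\le\langle\tilde L,Z\rangle\le\mu\sqrt n,\qquad\text{and hence}\qquad\|Ps\|^2=1-\|s\|_1^2/n\ge3/4 .
$$
By Lemma 1, $Ps\in K$. Thus $K$ meets the fixed set $\{Px/\|Px\|:x\in\mathcal S,\ \|Px\|\ge1/2\}$, whose width is at most $2w(\mathcal S)$. By Lemma 3 and (G1), this has probability at most $Ce^{-ck}$. ∎

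**Remark 2.** With $r=0$, Theorem 2 gives $\omega\ge\mu^2n/(8d)$ as soon as $k\ge C\kappa(\mu)$. By Lemma 1, the relaxation then corrects every set of at most $\mu^2n/(32d)$ flipped edges, even an adversarial one.

For the converse we need a necessary condition for optimality. It holds for any graph and any attributes.

**Lemma 4.** *If $Y^*$ is optimal in (1), there are $t\ge0$ and $\beta\in\mathbb R^k$, not both zero, such that*
$$
t\,v^\top Mv+\beta^\top A^\top v^2\ge0\qquad\text{for all }v\in\ker A^\top. \tag{4}
$$

*Proof.* Let $Z\succeq0$ have range exactly $K$, and suppose that $s=\operatorname{diag}(Z)$ satisfies $A^\top s=0$. Consider
$$
Y=\mathbf 1\mathbf 1^\top+\epsilon\big(Z-\tfrac12s\mathbf 1^\top-\tfrac12\mathbf 1s^\top\big).
$$
This matrix has unit diagonal and satisfies $YA=0$. Its blocks on $\mathbb R\mathbf 1\oplus K$ are $n+O(\epsilon)$, $O(\epsilon)$ and $\epsilon Z$. By a Schur complement, it is feasible for small $\epsilon>0$. Since $PYP=\epsilon Z$, optimality of $Y^*$ forces $\langle M,Z\rangle\ge0$.

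It follows that the convex set
$$
\{(\langle M,Z\rangle+x,\ A^\top\operatorname{diag}Z):x>0,\ Z\succeq0,\ \operatorname{range}Z=K\}
$$
does not contain the origin. Let $(t,\beta)\neq0$ be a linear functional that is nonnegative on it. Letting $x\to\infty$ gives $t\ge0$. Letting $x\to0$ and $Z\to vv^\top$ gives (4) for $v\in K$. Adding a multiple of $\mathbf 1$ to such a $v$ changes neither term of (4). ∎

**Theorem 3.** *Let $\mu\le1$ and $m=\mu^2n$, and fix the set $F$. Suppose that there are $\phi,\psi\in[-1,1]^n$ with*
$$
\phi\perp\mathbf 1,\quad\|\phi\|^2\ge n/\Gamma,\quad\phi^\top L\phi\le\mu n,\qquad|\operatorname{supp}\psi|\le m,\quad\psi^\top M\psi\le-m/\Gamma .
$$
*If $k\le c\kappa$, then with probability at least $1-Ce^{-c\kappa}$, the matrix $Y^*$ is not optimal in (1).*

*Proof.* Let $k\le\alpha^2\kappa$, where $\alpha$ is a small constant chosen last. We may assume that $\kappa$ is large in terms of $\alpha$. Constants in the estimates below do not depend on $\alpha$, except those in probability bounds.

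Since $\lambda_i(L)\le2d$, we have $m\le(1+2d)\kappa$. Define the symmetric convex body
$$
\mathcal B=\{x:\|x\|_4^4\le n,\ x^\top Lx\le\mu n\}.
$$
Every $x\in\mathcal B$ has $\|x\|\le\sqrt n$.

*Step 1: four events.* We claim that the following hold with probability at least $1-Ce^{-c\kappa}$.

- (E1) $\|A^\top x\|\le3\alpha\sqrt\kappa\,\|x\|$ for $x\in\{\phi,\phi^2,\psi,\psi^2\}$.
- (E2) $\|A^\top x\|\le C\sqrt\kappa\,\|x\|$ for all $x$ supported on $\operatorname{supp}\psi$.
- (E3) $\|A^\top x^2\|\le C_1\sqrt{n\kappa}$ for all $x\in\mathcal B$.
- (E4) The set $\{(A^\top x,A^\top(\phi\circ x)):x\in\mathcal B\}$ contains the centered ball of radius $c_1\sqrt{n\kappa}$ in $\mathbb R^{2k}$.

The first three follow from (G2). For (E3), note that $x^2/\sqrt n\in\mathcal S$ and use Lemma 3 with $r=0$.

To prove (E4), let $\|\cdot\|_{\mathcal B}$ be the norm with unit ball $\mathcal B$. Its dual norm satisfies $\|\cdot\|_*\le\sqrt n\|\cdot\|$. Fix a unit vector $(\beta,\beta')\in\mathbb R^{2k}$, and put $\zeta=A\beta+\phi\circ A\beta'$. Define $\tilde\zeta$ in the same way from $\tilde A$. Then $\mathbb E\|\zeta-\tilde\zeta\|_*\le2\sqrt n$.

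The vector $\tilde\zeta$ has the law of $\sigma\circ g$, where $\sigma_i=\|\beta+\phi_i\beta'\|\le\sqrt2$. Since $\phi\perp\mathbf 1$, we have $\sum_i\sigma_i^2\ge n/\Gamma$, and so $\sum_i\sigma_i\ge cn$. As $x^\top(L+\mu I)x\le2\mu n$ on $\mathcal B$,
$$
\mathbb E\|\sigma\circ g\|_*^2\le2\mu n\sum_i\sigma_i^2H_{ii}\le4n\kappa .
$$

For a lower bound, test against $u=Hg$. We have $\mathbb Eu_i^2\le H_{ii}/\mu\le\Gamma\theta/\mu$ and $\mathbb Eu^\top Lu\le n\theta$. Hence $\mathbb E\|u\|_{\mathcal B}^2\le C\theta/\mu$. Also $\mathbb E\langle\sigma\circ g,u\rangle=\sum_i\sigma_iH_{ii}\ge cn\theta$. Cauchy–Schwarz gives
$$
\mathbb E\|\sigma\circ g\|_*^2\ge\frac{(cn\theta)^2}{C\theta/\mu}=c'n\kappa .
$$

By the Gaussian Poincaré inequality, the variance of $\|\sigma\circ g\|_*$ is at most $2n$. Since $\kappa$ is large, $\mathbb E\|\zeta\|_*$ is of order $\sqrt{n\kappa}$. Moreover, $\|\zeta\|_*$ is a $2\sqrt n$-Lipschitz function of $\tilde A$. So it lies in an interval $[c_2\sqrt{n\kappa},C_2\sqrt{n\kappa}]$ except with probability $2e^{-c_3\kappa}$, where $c_3$ does not depend on $\alpha$.

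Take a $\delta$-net of the unit sphere of $\mathbb R^{2k}$, with $\delta=c_2/(4C_2)$ and at most $(3/\delta)^{2k}$ points. For small $\alpha$, a union bound gives the two-sided estimate on the whole net. Since $\|\zeta\|_*$ is a seminorm of $(\beta,\beta')$, it is at most $2C_2\sqrt{n\kappa}$ on the sphere. It is therefore at least $(c_2/2)\sqrt{n\kappa}$ there. This seminorm is the support function of the compact convex set in (E4), which proves (E4).

Now assume (E1)–(E4). Suppose that $Y^*$ is optimal, and take $(t,\beta)$ from Lemma 4.

*Step 2: the multiplier $\beta$ is small.* Suppose $\beta\ne0$. Let $\epsilon=\min(1,c_1/(4C_1))$ and require $3\alpha\le c_1\epsilon/2$. By (E1) and (E4), some $x\in\mathcal B$ satisfies
$$
A^\top x=-A^\top\phi/\epsilon,\qquad A^\top(\phi\circ x)=-\tfrac{c_1}2\sqrt{n\kappa}\,\beta/\|\beta\| .
$$
The vector $v=\phi+\epsilon x$ lies in $\ker A^\top$, and $v^\top Mv\le v^\top Lv\le4\mu n$. Also,
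$$
\beta^\top A^\top v^2\le(3\alpha-c_1\epsilon+C_1\epsilon^2)\sqrt{n\kappa}\,\|\beta\|\le-\tfrac{c_1\epsilon}4\sqrt{n\kappa}\,\|\beta\| .
$$
Thus (4) implies
$$
\|\beta\|\le Ct\sqrt{m/\kappa}. \tag{5}
$$
This also holds when $\beta=0$. In both cases $t>0$.

*Step 3: a small multiplier cannot compensate for $\psi$.* Let $\epsilon'=3\alpha\mu/c_1$. By (E1) and (E4), some $x\in\mathcal B$ makes $v=\psi+\epsilon'x$ lie in $\ker A^\top$.

We have $\|\nabla\psi\|\le\sqrt{2dm}$ and $\epsilon'\|\nabla x\|\le C\alpha\sqrt m$. Since $|f^\top Mf'|\le\|\nabla f\|\|\nabla f'\|$ for all $f,f'$,
$$
v^\top Mv\le-m/\Gamma+C\alpha m .
$$
Applying (E1), (E2) and (E3) to the three terms of $v^2$ gives
$$
\|A^\top v^2\|\le3\alpha\sqrt{\kappa m}+C\epsilon'\sqrt{\kappa n}+C_1\epsilon'^2\sqrt{\kappa n}\le C\alpha\sqrt{\kappa m}.
$$
With (5), the left side of (4) is at most $tm(C\alpha-1/\Gamma)$. This is negative for small $\alpha$, a contradiction. ∎

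## 4 Discussion

We first compare Theorem 1 with Theorem 1 of [6], for arbitrary attributes. Their bound on the error probability is
$$
2n\exp\Big(-\frac{3\epsilon^2}{16(1-p)(6pd+\epsilon)}\Big), \tag{6}
$$
where $\epsilon=\epsilon_1+\epsilon_2$ is a lower bound on $\lambda_2(\mathbb EM+nAA^\top)$. We read the spectral gap and the eigenvector in $\epsilon_1$ as those of $\mathbb EM=\eta L$, as their proof requires.

Testing on $K$ gives $\epsilon\le\eta\lambda$, and $\lambda\le2d$. The fraction in (6) is thus at most $3\eta^2\lambda/(16(1-p^2))\le\eta^2\lambda/4$. Theorem 1(a) gives error probability at most $ne^{-\eta^2\lambda/4}$, which is always smaller than (6).

The same calculation shows that (6) exceeds $1$ whenever $d\le2\log n$. In contrast, Corollary 1 gives error probability $e^{-\Omega(n)}$ on every connected graph of bounded degree, for $k=\varepsilon n$ and $p\le c\varepsilon^6/d^2$. We now find the required number of Gaussian attributes for the two main graph families considered in [6].

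### 4.1 On the number of constraints needed for grids

Define
$$
\Psi_1(p)=p^{1/4},\qquad\Psi_2(p)=p\log(1/p),\qquad\Psi_D(p)=p^{D/2}\quad(D\ge3).
$$

**Theorem 4.** *For each $D\ge1$ there are constants $c_D,C_D>0$, independent of $p$, with the following property. Fix $p\in(0,1/2)$, and let $G$ be the $\ell_1\times\dots\times\ell_D$ grid with $\min_j\ell_j\to\infty$.*

- *If $k\ge C_D\Psi_D(p)\,n$, then (1) is exact with probability tending to $1$.*
- *If $k\le c_D\Psi_D(p)\,n$, then with probability tending to $1$, $Y^*$ is not optimal.*

The proof uses electrical flows. A *unit flow for $e$* is an edge function $J$ with $\nabla^\top J=b_e$. Distances between edges are measured between their midpoints.

We recall standard facts about the unit current $I_e$ in $\mathbb Z^D$, $D\ge2$; see [19, Chapters 2, 9 and 10] and [16, Chapter 4].

- $I_e=\nabla\varphi_e$ is a square-summable unit flow for $e$, and $\varphi_e$ vanishes at infinity.
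- $\langle I_e,I_f\rangle=I_e(f)$ and $I_e(e)=1/D$.
- $I_e$ is an $\ell_2$ limit of finitely supported unit flows for $e$.
- For $D=2$, $|I_e(f)|\le C(1+\operatorname{dist}(e,f))^{-2}$.

**Lemma 5.** *(a) In $\mathbb Z^2$ there are constants $\rho_0,C$ such that, for every $\rho\ge\rho_0$, each edge $e$ has a unit flow $J$ supported within distance $\rho-1$ of $e$, with*
$$
\tfrac12\le\|J\|^2\le\tfrac12+C\rho^{-2},\qquad\|J\|_{4/3}\le C .
$$
*(b) For $D\ge3$, $\ \sup_{f\ne e}|I_e(f)|<1/(2D)$.*

*Proof.* (a) Let $\chi_e$ be the indicator of $e$. The flow $\chi_e-I_e$ has no divergence. It therefore equals $\operatorname{curl}\Phi$ for a function $\Phi$ on the faces, where the curl takes the difference across each edge. By the decay of $I_e$, we can normalize $\Phi$ so that it is $O(1/x)$ at distance $x$ from $e$.

Let $\zeta$ be an $O(1/\rho)$-Lipschitz cutoff, equal to $1$ within distance $\rho/3$ and to $0$ beyond distance $2\rho/3$. Then $J=\chi_e-\operatorname{curl}(\zeta\Phi)$ is a unit flow with the required support. It is $O((1+x)^{-2})$ at distance $x$, so $\|J\|_{4/3}\le C$. It agrees with $I_e$ within distance $\rho/3-1$, so $\|J-I_e\|^2\le C\rho^{-2}$. Finally, $\langle J,I_e\rangle=b_e^\top\varphi_e=1/2=\|I_e\|^2$, which gives $\|J\|^2=1/2+\|J-I_e\|^2$.

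(b) Let $e$ join $0$ to $(1,0,\dots,0)$. The potential $\varphi_e$ is odd under the reflection $x_1\mapsto1-x_1$. On the half-space $\{x_1\le0\}$, it is therefore the Green function of the walk on that half-space that starts at $0$, crosses each edge at rate $1$, and is killed at rate $2$ on $\{x_1=0\}$. Indeed, both functions solve the same equation and vanish at infinity.

Hence $0<\varphi_e\le\varphi_e(0)=1/(2D)$ on this half-space. Every edge inside either half-space thus carries current less than $1/(2D)$ in absolute value.

The edge crossing between the half-spaces at $x$ carries current $2\varphi_e(x)>0$, which is the probability of being killed at $x$. These currents sum to at most $1$, and $e$ carries $1/D$. Every other crossing edge has a finite orbit of size at least $2(D-1)$ under the symmetries fixing $e$. Its current is therefore strictly less than $(1-1/D)/(2(D-1))=1/(2D)$. The supremum is attained because $I_e\in\ell_2$. ∎

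*Proof of Theorem 4.* All constants depend only on $D$.

*Homogeneity and effective dimension.* The grid is the quotient of the torus $\prod_j\mathbb Z_{2\ell_j}$ by $2^D$ reflections. Each entry of $H$ is thus a sum of $2^D$ entries of the torus resolvent. These entries are nonnegative and at most the common diagonal value $\theta_T$. Hence $\theta_T\le H_{ii}\le2^D\theta_T$.

Likewise, $b_e$ lifts to a sum of $2^D$ edge vectors of the torus, and lifting multiplies squared norms by $2^D$. Since the torus is $2$-homogeneous, $\|Hb_e\|^2\le2^{D+1}\theta_T$. So the grid is $2^{D+1}$-homogeneous at every scale. From its eigenvalues,
$$
\frac{\kappa(\mu)}n\longrightarrow\frac1{\pi^D}\int_{[0,\pi]^D}\frac{\mu\,dt}{\mu+\sum_j(2-2\cos t_j)} .
$$
At $\mu=p^{D/2}$, this integral is of order $\sqrt\mu$ for $D=1$, of order $\mu\log(1/\mu)$ for $D=2$, and of order $\mu$ for $D\ge3$. In each case it is of order $\Psi_D(p)$.

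*Upper bound.* We claim that with probability tending to $1$, there are $\tilde L$ as in Section 3.2 and $\delta\in[0,2]^E$, both determined by $F$, such that
$$
M\succeq\gamma\tilde L-\sum_e\delta_eb_eb_e^\top,\qquad\|\delta\|^2\le Cp^Dn . \tag{7}
$$
Here $\gamma>0$ is a constant, $r\le3pn$ if $D=2$, and $r=0$ otherwise.

In each construction below, $\delta_e=0$ for $e\notin F$, and $\delta_e$ depends only on flips within a fixed distance of $e$. Only $o(n)$ edges lie within that distance of the boundary. By Chebyshev's inequality, the bound on $\|\delta\|$ follows once $\mathbb E\delta_e^2\le Cp^D$ for the remaining edges.

For $D=1$, take $\gamma=1$ and $\delta=2\xi$.

For $D=2$ and $e\in F$, let
$$
\rho_e=\min\{p^{-1/2},\ \tfrac13\operatorname{dist}(e,F\setminus\{e\}),\ \operatorname{dist}(e,\text{boundary})\}.
$$
If $\rho_e<\rho_0$, set $\delta_e=2$. Otherwise take the flow $J_e$ of Lemma 5(a) with radius $\rho_e$, include $J_e/\|J_e\|$ among the directions defining $\Pi$, and set $\delta_e=2-\|J_e\|^{-2}$.

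These flows have disjoint supports inside the grid. Since $\nabla^\top J_e=b_e$, the matrix relation in (7) is an equality with $\gamma=1$. Also $\delta_e\le C\rho_e^{-2}$, so away from the boundary,
$$
\mathbb E\delta_e^2\le Cp\Big(p^2+p\sum_{f\ne e}\operatorname{dist}(e,f)^{-4}\Big)\le Cp^2 .
$$
Finally, $r\le|F|\le3pn$ with probability tending to $1$.

For $D\ge3$, Lemma 5(b) gives $1/D+(D-2)\sup_{f\ne e}|I_e(f)|<1/2$. Approximating the currents, we obtain constants $\rho,\gamma>0$ and unit flows $J_e$, supported within distance $\rho$ of $e$, such that
$$
\|J_e\|^2+(D-2)\sup_{f\ne e}|\langle J_e,J_f\rangle|\le(1-\gamma)/2 .
$$
Call $e\in F$ *good* if $J_e$ lies inside the grid and at most $D-2$ other flipped edges are within distance $2\rho$ of $e$. By Gershgorin's theorem, the Gram matrix of the good flows has norm at most $(1-\gamma)/2$. Hence
$$
2\sum_{e\text{ good}}(b_e^\top v)^2=2\sum_{e\text{ good}}\langle J_e,\nabla v\rangle^2\le(1-\gamma)\,v^\top Lv .
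$$
Set $\delta_e=2$ on the other flipped edges and $\delta_e=0$ on the good ones. Away from the boundary, $\delta_e\ne0$ requires $D$ flips in a bounded region, which has probability at most $Cp^D$. This proves (7).

Now condition on $F$ and apply Theorem 2 with $\mu=C'p^{D/2}$, for a large constant $C'$. We have $\kappa(\mu)\le C'\kappa(p^{D/2})\le C\Psi_D(p)n$. For $D=2$ we also have $r+r\theta\le Cpn\log(1/p)$. So the hypothesis on $k$ holds if $C_D$ is large. By (7) and Lemma 1, every feasible $Y\ne Y^*$ then satisfies
$$
\langle X,Y^*-Y\rangle\ge\gamma\langle\tilde L,Z\rangle-\|\delta\|\|z\|>\big(\gamma\mu\sqrt n-\sqrt{8d}\,\|\delta\|\big)\|s\|\ge0 .
$$

*Lower bound.* We apply Theorem 3 with $\mu=p^{D/2}$. Take $\phi(x)=\cos(\pi(x_1-\frac12)/\ell_1)$. This is an eigenvector of $L$ orthogonal to $\mathbf 1$. It has $\|\phi\|^2=n/2$, and its eigenvalue tends to $0$.

Call an interior node $o\in(3\mathbb Z)^D$ a *defect* if its $D$ edges in the negative coordinate directions are flipped and its other $D$ edges are not. These events are independent, and each has probability at least $(p/2)^D$. With probability tending to $1$ we can select $\lceil cp^Dn\rceil$ defects, where $c\le1/4$.

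Let $o'$ be the neighbor of a defect $o$ in the first positive direction. Then $M_{oo}=0$, $M_{oo'}=-1$ and $M_{o'o'}\le2D$. So $\psi_o=\mathbf e_o+\mathbf e_{o'}/(2D)$ satisfies $\psi_o^\top M\psi_o\le-1/(2D)$. The supports of different $\psi_o$ are disjoint and nonadjacent. Their sum $\psi$ therefore meets the hypotheses of Theorem 3, with $m=p^Dn$ and a constant $\Gamma$. ∎

**Remark 3.** The dual certificate of [6] cannot give Theorem 4, however precisely its eigenvalues are estimated. It has the form $M+\rho AA^\top$, so it requires $M\succeq0$ on $\ker A^\top$. With high probability, some interior node $o$ has all its edges flipped. If $k\le n/20$, the projection $v$ of $\mathbf e_o$ onto $\ker A^\top$ satisfies $\|v-\mathbf e_o\|<1/4$ with high probability. Then $v^\top Mv\le-2D+8D\|v-\mathbf e_o\|<0$. That certificate thus needs $k>n/20$ for every fixed $p>0$, whereas $\Psi_D(p)\to0$ as $p\to0$.

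### 4.2 On the sharp threshold for expanders

Let $I(p)=\frac12\log\frac1{4p(1-p)}$. The next result applies, for example, to Ramanujan graphs whose degree grows arbitrarily slowly.

**Theorem 5.** *Fix $p\in(0,1/2)$ and $\varepsilon\in(0,1)$. Let $G$ be $d$-regular, with $d\to\infty$ and $\lambda_2(L)=(1+o(1))d$, and let $1\le k\le n$.*

- *If $dI(p)\ge(1+\varepsilon)\log(n/k)$, then (1) is exact with probability tending to $1$.*
- *If $dI(p)\le(1-\varepsilon)\log(n/k)$, then with probability tending to $1$, $Y^*$ is not optimal.*

*Proof.* Constants may depend on $p$ and $\varepsilon$. Statements about random quantities hold with probability tending to $1$.

*Upper bound.* Let $W$ be the adjacency matrix and let $\Xi=X-\eta W$. We first show that $\|\Xi\|=o(d)$, by separating large and small coordinates in the spirit of [11]. Hoeffding's inequality and a union bound give $|\sigma^\top\Xi\sigma'|\le Cn\sqrt d$ for all sign vectors $\sigma,\sigma'$.

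For $T\ge1$, split a unit vector as $x=x'+x''$, where $x'$ keeps the entries exceeding $\sqrt{T/n}$ in absolute value. Then $|x''^\top\Xi x''|\le CT\sqrt d$. Since $|\Xi_{ij}|\le2W_{ij}$, the remaining terms of $x^\top\Xi x$ total at most $2f^\top Wf$ in absolute value, where $f=T^{1/4}|x'|+T^{-1/4}|x''|$.

The vector $x'$ has at most $n/T$ nonzero entries, so $\langle f,\mathbf 1\rangle\le2\sqrt n\,T^{-1/4}$. Also $\|f\|^2\le\sqrt T$. Therefore
$$
f^\top Wf\le4d/\sqrt T+|d-\lambda_2(L)|\sqrt T .
$$
Letting $T\to\infty$ slowly proves $\|\Xi\|=o(d)$. Since $Z\mathbf 1=0$, we obtain $\langle X,Z\rangle\le o(d)\|s\|_1$, uniformly over feasible $Y$.

Put $k_0=ne^{-dI(p)/(1+\varepsilon)}\le k$. Then $h\ge ck_0/d$. This follows from $h\ge1$ if $k_0\le d$, and from (3) otherwise.

Each $M_{ii}$ is a sum of $d$ independent signs with mean $\eta$. By Chernoff's bound, there is a constant $\gamma\in(0,1)$ with $\mathbb P(M_{ii}<\gamma d)\le e^{-dI(p)/(1+\varepsilon/2)}$. By Markov's inequality, the set $B=\{i:M_{ii}<\gamma d\}$ has size $o(h)$. Since $A^\top s=0$,
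$$
\sum_{i\in B}s_i\le\sqrt{|B|/h}\,\|s\|_1=o(1)\|s\|_1 .
$$
Hence every feasible $Y\ne Y^*$ satisfies
$$
\langle M,Z\rangle=\sum_iM_{ii}s_i-\langle X,Z\rangle\ge(\gamma-o(1))\,d\,\|s\|_1>0 .
$$

*Lower bound.* Fix an independent set of at least $n/(d+1)$ nodes, and let $S$ consist of its nodes with $M_{ii}<0$. These events are independent. By Cramér's theorem, each has probability $e^{-(1+o(1))dI(p)}$. Thus $|S|/k\to\infty$, and in particular $k/n\to0$.

Suppose that $Y^*$ is optimal, and take $(t,\beta)$ from Lemma 4. The matrix $tM+\operatorname{diag}(A\beta)$ is positive semidefinite on a subspace of codimension at most $k$. Its principal submatrix on $S$ is diagonal. So at most $k$ nodes $i\in S$ have $tM_{ii}+(A\beta)_i<0$. This rules out $\beta=0$, and it shows that at most $k$ nodes of $S$ have $(A\beta)_i<0$.

On the other hand, $(A\beta)_i=\langle g_i-\bar g,\beta\rangle$, where the $g_i$ are the rows of $\tilde A$. These rows are independent of $S$, and their mean $\bar g$ satisfies $\|\bar g\|=o(1)$. Half-spaces in $\mathbb R^k$ have VC dimension $k+1$. So the empirical measure of $(g_i)_{i\in S}$ matches the Gaussian measure on all half-spaces, with expected uniform error $O(\sqrt{k/|S|})$ [23, Section 8.3]. For all $\beta\ne0$ simultaneously, $(1/2-o(1))|S|>k$ nodes of $S$ therefore have $(A\beta)_i<0$. This is a contradiction. ∎

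## 5 Concluding remarks

Statistical parity constraints help the relaxation of [6] by more than an eigenvalue shift, because they prevent its error from concentrating near a few corrupted edges. This yields exact recovery at constant noise without any expansion assumption. For Gaussian attributes, we determined the required number of constraints up to constant factors on grids, and with the sharp exponent on expanders.

Our lower bounds concern relaxation (1) and are not information-theoretic. A single real-valued Gaussian attribute already determines $\pm y^*$ almost surely, and lattice methods [10] can exploit linear equations given to very high precision. We leave open the sharp constants in Theorem 4, and whether the same thresholds hold for binary attributes or under approximate parity.
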